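# On the Memory Cost of Low-Complexity Fair Learning for Combinatorial Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a combinatorial multi-armed bandit with fairness constraints, a learner repeatedly pulls one of $L$ feasible subsets of $N$ arms and owes every arm a minimum reward rate. Wu, Ji and Li gave a pick-and-compare algorithm that examines only $M$ subsets per round. Its fairness guarantees carry a factor $L/M$, which can be exponential in $N$. We show that memory determines how much of this factor can be removed. Suppose that an algorithm carries $s$ bits between rounds, with $s$ at least of order $N\log N$. When the fairness slack $\delta$ is a small inverse polynomial, the optimal long-run reward debt is $1+(L/M)2^{-s/N}$, up to polynomial factors. For larger $\delta$, the $N$ in the exponent becomes $\Theta(\delta^{-2}\log(1+N\delta^2))$. The lower bound is unconditional, and it also bounds the zero violation point after $s$ bits of arbitrary preprocessing. The matching algorithm learns the unknown rewards. If the debts are visible free of charge, as queue lengths are, the optimum falls to its square root, because the queues themselves can store schedules.

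## I. Introduction

A combinatorial multi-armed bandit (CMAB) with fairness constraints models a learner who pulls a feasible subset of $N$ arms in every round. The learner seeks a large total reward and must give each arm a prescribed reward rate. The pessimistic-optimistic algorithm [2], [3] maximizes, over all $L$ feasible subsets, a weight built from virtual queues and Upper Confidence Bound (UCB) estimates. In wireless scheduling these subsets are the sets of links that may transmit together, and $L$ is typically exponential in $N$. Wu, Ji and Li [1] therefore turned to the pick-and-compare (PC) method of Tassiulas [4]. Their Low-Complexity Fair Learning (LCFL) algorithm compares the last subset pulled with $M$ random ones. Its bounds on the reward debt, and on the round after which fairness violations vanish, both grow like $L/M$.

A learner that starts from nothing plainly needs about $L/M$ rounds to come across a rare subset. It is less clear whether this price must still be paid after every subset has been seen many times, or whether it can be paid offline. We answer both questions.

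Earlier analyses of PC give upper bounds on delay [5], [6], and the method has since been applied to other fair learning problems [7]. The closest lower bound is due to Shah, Tse and Tsitsiklis [8], who rule out efficient low-delay scheduling unless $\mathrm{NP}\subseteq\mathrm{BPP}$. That result is conditional and does not quantify memory. Storing several schedules to reduce delay is an established idea [9], [10]. Memory tradeoffs are known for balls into bins [11], load balancing [12] and batched bandits [13], but we know of none for selecting feasible subsets. Our lower bound combines time-space counting arguments [14], [15] with the fact that good mixed strategies of random games have large support [16]. Our algorithm uses multiplicative weights [17] to solve an optimistic linear program, a program also used in [18]. The contributions are as follows.

- We prove a lower bound on the reward debt of every algorithm with $s$ bits of memory and $M$ probes per round. It also bounds the zero violation point after $s$ bits of preprocessing (cf. Proposition 1).

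- We design a learning algorithm that attains this bound (cf. Algorithm 1 and Propositions 2 and 3). For small slack, each further bit of memory per arm halves the optimal debt, up to polynomial factors overall. With $L\approx2^{N-1}$ and polynomial $M$, polynomial debt is possible at $N^2$ bits and impossible at $0.99N^2$.

- We determine the optimum when the debts can be read for free (cf. Proposition 4). With near-linear memory it is $\sqrt{L/M}$, whereas LCFL incurs at least $L/M$, both up to polynomial factors.

*Note on Notation*: Vectors are bold, and inequalities and $(\cdot)^+$ act componentwise. We identify subsets with their indicator vectors. We write $f\doteq g$ if $N^{-O(1)}\le f/g\le N^{O(1)}$. The symbol $\Phi$ denotes a fixed polynomial in $N$, $1/\delta$ and $\log T$, which may change between occurrences. Terms $o(1)$ vanish as $N\to\infty$, uniformly in the other parameters.

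## II. System Model

We use the model of [1]. There are $N\ge2$ arms. Reward vectors are i.i.d. over rounds, and the reward $X_n(t)$ of arm $n$ is Bernoulli with unknown mean $\mu_n$. In round $t=0,\dots,T-1$ the learner pulls a subset $\mathbf S(t)$ from a collection $\mathcal S\subseteq\{0,1\}^N$ and sees the rewards of its arms. Let $L\triangleq|\mathcal S|$, and let $S_{\max}$ be the largest size of a feasible subset. Arm $n$ requires rate $\lambda_n>0$. An instance has *slack* $\delta>0$ if the program

$$R^*\triangleq\max\{\boldsymbol\mu\cdot\mathbf x:\ \mathbf x\in\operatorname{conv}(\mathcal S),\ \mu_nx_n\ge\lambda_n+\delta\ \ \forall n\}\tag{1}$$

is feasible. The regret is $\mathrm{Reg}(T)\triangleq TR^*-\sum_{t<T}\mathbb E[\boldsymbol\mu\cdot\mathbf S(t)]$. The *zero violation point* is the least $t_0$ such that

$$\sum_{\tau<t}\big(\lambda_n-\mathbb E[S_n(\tau)X_n(\tau)]\big)\le0\qquad\text{for all }n\text{ and }t_0\le t\le T.$$

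The *debt* of arm $n$ starts at zero and evolves as $D_n(t+1)=(D_n(t)+\lambda_n-S_n(t)X_n(t))^+$. Equivalently,

$$D_n(t)=\max_{0\le u\le t}\ \sum_{\tau=u}^{t-1}\big(\lambda_n-S_n(\tau)X_n(\tau)\big).\tag{2}$$

It is the backlog of a queue fed at rate $\lambda_n$, and it never exceeds the virtual queue of [1]. We write $\mathrm{Debt}(T)\triangleq\frac1T\sum_{t=1}^T\mathbb E\|\mathbf D(t)\|_1$.

The collection $\mathcal S$ is available as a read-only list, whose order is part of the instance. A *probe* either reads the entry at a chosen position or tests whether a chosen subset is feasible. An *$(M,s)$-algorithm* makes at most $M$ adaptive probes per round, where $1\le M\le L$, and carries $s$ bits from each round to the next. It knows $N,L,\boldsymbol\lambda,\delta,T$ and $t$. Within a round it has fresh random bits and unlimited computation. It may try to pull an infeasible subset, in which case it earns nothing.

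A *PC algorithm with $j$ incumbents* retains $j$ subsets between rounds. It may pull or retain only these subsets and the $M$ uniform picks of the current round. Its knowledge and its other memory are unrestricted. LCFL, with any parameters, has one incumbent.

## III. Algorithm Design

An optimal solution of (1) mixes at most $N+1$ subsets. With too little memory to store their positions, we store only roughly where they are. Cut the list into at most $2^r$ *blocks* of at most $\lceil L2^{-r}\rceil$ consecutive entries, where $0\le r\le N$. A block has an $r$-bit name. The algorithm keeps a *shortlist* $\mathcal B$ of blocks and serves the arms by scanning only their union $\mathcal S(\mathcal B)$. The difficulty is to find the shortlist without ever holding the subsets themselves in memory.

Given estimates $\mathbf w\in[0,1]^N$, we say that $\mathcal F\subseteq\mathcal S$ *supports* $(\mathbf z,V)$ if some $\mathbf x\in\operatorname{conv}(\mathcal F)$ has $\mathbf x\ge\mathbf z$ and $\mathbf w\cdot\mathbf x\ge V$.

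The subroutine $\mathrm{Mix}(\mathcal F,\mathbf z,V,\xi)$ takes a target $\mathbf z\in[0,1]^N$ and a tolerance $\xi\in(0,1)$. Put $k(\xi)\triangleq\lceil4\xi^{-2}\ln N\rceil$ and $Y\triangleq\lceil4(N+1)/\xi\rceil$. Iteration $i=1,\dots,k(\xi)$ does the following.

- Form the probability vector $p_n\propto\exp\big(\frac\xi2\sum_{j<i}(z_n-x^j_n)\big)$, and let $y_n=\lfloor Yp_n\rfloor$.
- Maximize $\mathbf y\cdot\mathbf x$ over $\mathbf x\in\operatorname{conv}(\mathcal F)$ subject to $\mathbf w\cdot\mathbf x\ge V$. If this is infeasible, fail.
- Take a maximizer $\theta\mathbf S'+(1-\theta)\mathbf S''$ with $\mathbf S',\mathbf S''\in\mathcal F$ and $\mathbf w\cdot\mathbf S'\ge\mathbf w\cdot\mathbf S''$. Round $\theta$ up to a multiple of $1/Y$, and call the result $\mathbf x^i$.

Let $\bar{\mathbf x}^i$ be the average of $\mathbf x^1,\dots,\mathbf x^i$. The call *succeeds* if $\bar{\mathbf x}^{k(\xi)}\ge\mathbf z-\xi\mathbf 1$, and fails otherwise.

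For learning, put $\Lambda\triangleq\ln(4NT/\delta)$ and $m_0\triangleq\lceil64\Lambda/\delta^2\rceil$. Fix an integer sample cap $m$ with $m_0\le m\le m_0+T$. Let $H_n$ be the number of recorded rewards of arm $n$. Let $h_n$ be the largest of $m_0,2m_0,4m_0,\dots$ not exceeding $\min\{H_n,m\}$, and let $\bar\mu_n$ be the mean of the first $h_n$ recorded rewards. No sample counter needs to pass $m$. Define

$$w_n\triangleq\min\big\{1,\bar\mu_n+\sqrt{\Lambda/h_n}\big\},\qquad z_n\triangleq\min\{1,(\lambda_n+\delta)/w_n\}.$$

> **Algorithm 1: Shortlist Fair Learning (SFL)**
>
> Let $\xi=\delta/16$, $k=k(\xi)$ and $\xi'=\xi/k$. For each arm, find a feasible subset containing it, pull that subset $m_0$ times, and record that arm's rewards. Then proceed in epochs, starting a new one whenever some $h_n$ changes.
>
> 1. *Level.* By bisection over the multiples of $1/m$ in $[0,N+1]$, find $V$ such that $\mathrm{Mix}(\mathcal S,\mathbf z,\cdot,\xi)$ succeeds at $V$ and fails at $V+1/m$.
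> 2. *Shortlist.* Empty $\mathcal B$ and run $\mathrm{Mix}(\mathcal S,\mathbf z-\xi\mathbf 1,V,\xi)$. After iteration $i$, add the blocks of its two subsets to $\mathcal B$. If now $|\mathcal B|>N+1$, replace $\mathcal B$ by the first $\mathcal B'\subset\mathcal B$ of size $N+1$ for which $\mathrm{Mix}\big(\mathcal S(\mathcal B'),(\bar{\mathbf x}^i-(i-1)\xi'\mathbf 1)^+,V,\xi'\big)$ succeeds.
> 3. *Serve.* Run $\mathrm{Mix}(\mathcal S(\mathcal B),\mathbf z-3\xi\mathbf 1,V,\xi)$ over and over. Pad every iteration to the same number $\ell$ of rounds, a multiple of $Y$. During an iteration, pull the two subsets of the preceding iteration for $\theta\ell$ and $(1-\theta)\ell$ rounds, and record the rewards.
>
> Scans advance by $M$ entries per round. When no pull is specified, pull the first entry of the list and record nothing. If a step cannot be completed, do this until the horizon.

## IV. Performance Analysis

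We first prove the lower bound, then analyze SFL, and finally consider algorithms that see the debts.

The lower bound faces two obstacles. First, an algorithm that has run for a long time may hold any $s$-bit function of the list. Second, to get the exact exponent $s/N$, fairness must force the use of $N$ different subsets, each of which is essentially as hard to guess as a random one. We therefore hide random *keys* among smaller *decoys*.

In Lemmas 1 and 2 and Propositions 1, 3 and 4, $N$ is even and sufficiently large, and $c>0$ is a small absolute constant. Define

$$K_\delta\triangleq\frac{\ln(1+N\delta^2)}{\delta^2},\qquad L_{\max}\triangleq N+\sum_{i<N/2}\binom Ni=(1-o(1))2^{N-1}.$$

We use two regimes.

**Regime I:** $\delta\le N^{-4}$, $4N\le L\le L_{\max}$ and $K\triangleq N$. Let $P=N$, and let $\mathcal A$ consist of all subsets of size $N/2$. Fix any $L-P$ decoys of size less than $N/2$.

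**Regime II:** $\delta\le c$, $4N\le L\le2^{N/2}$ and $K\triangleq\lceil cK_\delta\rceil$. Let $P=2N$. Pair up the arms, and let $\mathcal A$ consist of all subsets with exactly one arm from each pair. Fix any $L-P$ decoys of size at most $N/4$.

In both regimes, draw distinct keys $\mathbf A^1,\dots,\mathbf A^P$ uniformly from $\mathcal A$, and list them with the decoys in uniformly random order. Set $\boldsymbol\mu=\mathbf 1$ and $\boldsymbol\lambda=\mathbf b-\delta\mathbf 1$, where $\mathbf b=\frac1N\sum_j\mathbf A^j$ in Regime I and $\mathbf b=\frac12\mathbf 1$ in Regime II. In Regime I with $L=L_{\max}$, the collection is closed under taking subsets, as interference constraints are.

**Lemma 1.** With probability $1-o(1)$ the draw is *good*, in the following sense.

1. It is an instance with slack $\delta$.
2. If a distribution on $\mathcal S\cup\{\mathbf 0\}$ gives mass above $N^{-2}$ to fewer than $K$ keys, then its mean $\mathbf x$ satisfies $\|(\boldsymbol\lambda-\mathbf x)^+\|_1\ge N^{-3}$.

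*Proof:* See Appendix A. ∎

We say that a key is *found* when it is read or tested. The next lemma shows that a short message cannot help to find many keys.

**Lemma 2.** A procedure receives a message that may depend arbitrarily on the list and takes at most $Z$ values. It then makes at most $q$ probes, using fresh randomness. It finds $K$ or more keys with probability at most $Z(2qP/U)^K$, where $U\triangleq\min\{L,|\mathcal A|\}$.

*Proof:* We may assume $2qP\le U$. Fix a value of the message, and run the procedure with that value whatever the list is.

Condition on the earlier probes. The unfound keys are a uniform sample from the members of $\mathcal A$ not yet read or tested, and the unread entries are in uniform order. So the next probe finds a new key with probability at most $P/(U-q)\le2P/U$, and it cannot find two.

Now take a union bound over the at most $q^K$ choices of $K$ successful probes and over the $Z$ values of the message. ∎

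Throughout, let

$$\Gamma\triangleq\frac LM\,2^{-s/K}.$$

**Proposition 1.** [Lower Bound] In either regime, let $W\triangleq\lfloor\Gamma/N^6\rfloor$ and $T\ge2W$. For each algorithm below, the stated bound holds on some good draw.

1. Every $(M,s)$-algorithm has $\mathrm{Debt}(T)\ge W/N^4$.
2. Suppose an algorithm makes $M$ probes per round, has unlimited working memory, and starts from $s$ bits that are an arbitrary deterministic function of the instance. Then $t_0\ge W$.
3. Every PC algorithm with fewer than $K$ incumbents obeys part 1 with $s=0$.

*Proof:* We treat the memory at the start of a window of $W$ rounds as the message of Lemma 2, and apply Lemma 1 to the pulls in that window. The details are in Appendix B. ∎

**Remark 1.** We make two observations.

1) Parts 2 and 3 apply to LCFL. Hence the factor $L/M$ in [1, Proposition 2], and in the queue bound behind it, cannot be removed. For $L=L_{\max}$, even $o(N^2)$ bits of preprocessing save only a factor $2^{o(N)}$.

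2) Suppose that, apart from tests, entries can only be picked uniformly at random, as in LCFL. Some pick returns a key with probability at most $qP/L$, whatever the message is. Applying the proof of Lemma 2 to the tests alone gives the bound $qP/L+Z(2qP/|\mathcal A|)^K$. In Regime I, Appendix B then proves parts 1 and 2 with $\min\{L,2^{N-s/N}\}/M$ in place of $\Gamma$. Quadratic memory is then needed even when $L$ is only slightly superpolynomial.

We turn to SFL, starting with its subroutine.

**Lemma 3.** If $\mathcal F$ supports $(\mathbf z,V)$, then $\mathrm{Mix}(\mathcal F,\mathbf z,V,\xi)$ succeeds. If the call succeeds, then $\mathcal F$ supports $(\mathbf z-\xi\mathbf 1,V)$, and $\mathbf w\cdot\mathbf x^i\ge V$ for all $i$. The call can be run deterministically with $(Y+1)^2$ scans of $\mathcal F$ per iteration and $O(N\log(N/\xi))$ working bits.

*Proof:* See Appendix C. ∎

**Proposition 2.** [Performance of SFL] SFL is an $(M,s)$-algorithm with

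$$s=r\min\{N,2k\}+O(N\log(Nm)),\qquad k=O(\delta^{-2}\log N).$$

On every instance with slack $\delta$, it has $t_0\le\Phi L/M$ and

$$\mathrm{Debt}(T)\le\Phi\Big(1+\frac{L\,2^{-r}}M+\frac{(L/M)^2}T\Big),$$

$$\mathrm{Reg}(T)\le O\Big(\sqrt{NS_{\max}T\Lambda}+S_{\max}T\sqrt{\Lambda/m}\Big)+\Phi\frac LM.$$

*Proof:* Outside $\Phi L/M$ rounds, SFL repeats a short period that oversupplies every arm and has optimistic reward at least $R^*-1/m$ per round. The details are in Appendix D. ∎

Let $D^*$ be the smallest worst-case value of $\mathrm{Debt}(T)$ that an $(M,s)$-algorithm can achieve over instances with $N$ arms, $L$ subsets and slack $\delta$.

**Proposition 3.** [Optimal Tradeoff] Let $\delta\ge N^{-O(1)}$, $L^2\le T\le2^{N^{O(1)}}$ and $s\ge CN\log N$, where $C$ is a sufficiently large constant. Then

$$1+D^*\doteq1+\frac LM\,2^{-s/N}\quad\text{in Regime I},$$

$$1+D^*\doteq1+\frac LM\,2^{-\Theta(s/K_\delta)}\quad\text{in Regime II}.$$

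For $N^{-1/2}<\delta<N^{-0.49}$, the upper bound additionally assumes $T\ge2^{N^3}$.

*Proof:* See Appendix E. ∎

**Remark 2.** We make two observations.

1) Take $r=\lceil\log_2L\rceil$, $m=m_0+T$ and $T\ge L^2$. Even with $M=1$, SFL then has debt at most $\Phi$ and regret at most $\Phi\sqrt T$. It uses $O(N\log(NT/\delta))$ bits, the same order as the exact counters of LCFL. So LCFL is held back by its single incumbent (part 3 of Proposition 1), not by its total memory.

2) Part 2 of Proposition 1 is also tight in Regime I, under the assumptions of Proposition 3. Precompute accurate estimates and a shortlist, and start SFL at step 3 with $m=m_0$. Appendix D then gives $t_0\le\Phi(1+L2^{-r}/M)$.

A scheduler usually observes its queue lengths without paying to store them. This changes the answer.

**Proposition 4.** [Visible Debts] Let $\delta=N^{-4}$ and $L=L_{\max}$, with $s$ and $T$ as in Proposition 3. Restrict to instances in which $\mathcal S$ is closed under taking subsets and each $\lambda_n$ is a multiple of $\delta$. If the algorithm is shown $\mathbf D(t)$ in every round, then

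$$1+D^*\doteq\sqrt{1+\frac LM\,2^{-s/N}}.$$

*Proof:* Debts of size $W$ carry only $N\log_2W+O(N\log N)$ bits, which gives the lower bound. For the upper bound, the algorithm writes part of its shortlist into the debts by withholding service. It then serves in exact quotas, so that random rewards do not erase what was written. The details are in Appendix F. ∎

**Remark 3.** Table I collects the results for $\delta=N^{-4}$ and $L=L_{\max}$, omitting polynomial factors.

**TABLE I: Performance tradeoff**

| Algorithm class | Worst-case debt |
|---|---|
| LCFL, or PC with fewer than $N$ incumbents | at least $L/M$ |
| Best with $s$ bits | $1+(L/M)2^{-s/N}$ |
| Best with $s$ bits and visible debts | $\sqrt{1+(L/M)2^{-s/N}}$ |
| Best with $N^2$ bits | $1$ |

## V. Conclusion

We determined how far the factor $L/M$ in the fairness guarantees of LCFL can be reduced. For small slack, $s$ bits of memory divide the long-run debt by $2^{s/N}$, and visible debts give a further square root. No algorithm does better by more than a polynomial factor. We have not optimized the polynomial factors, and SFL is meant to establish tightness rather than for deployment. The constant in the exponent remains open in Regime II. So does the tradeoff for pairwise conflict graphs, since our hard collections are not of that form.

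## Appendix A: Proof of Lemma 1

We may draw the keys independently, since this changes probabilities by at most $P^2/|\mathcal A|=o(1)$. Let $\mathbf A$ be the matrix whose columns are the keys. Write the mean in part 2 as

$$\mathbf x=\mathbf A\mathbf a+a_0\mathbf d,$$

where $\mathbf a$ holds the masses of the keys, $a_0=1-\|\mathbf a\|_1$, and $\mathbf d$ is a convex combination of decoys and $\mathbf 0$.

**Regime I.** Tran [19, Theorem 1.2] proved that an $N\times N$ matrix with independent rows, each uniform among the 0/1 vectors with $N/2$ ones, satisfies

$$\Pr\{\sigma_{\min}\le\varepsilon/\sqrt N\}\le C'\varepsilon+2e^{-c'N}\qquad\text{for all }\varepsilon\ge0,$$

with absolute constants $C',c'>0$. Thus $\sigma_{\min}(\mathbf A)\ge1/N$ with probability $1-o(1)$. Assume this holds.

Then $\mathbf A$ has no zero row, so $b_n\ge1/N$ and $\lambda_n>0$. The uniform mixture of the keys witnesses slack $\delta$.

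Let $\beta\triangleq\|(\mathbf b-\mathbf x)^+\|_1$. Keys have $N/2$ arms and decoys have at most $N/2-1$, so $\mathbf 1\cdot(\mathbf b-\mathbf x)\ge a_0$. Hence $a_0\le\beta$ and $\|\mathbf b-\mathbf x\|_1\le2\beta$. Therefore

$$\frac1N\Big(\frac1N-\frac1{N^2}\Big)\overset{(a)}{\le}\big\|\mathbf A(\mathbf 1/N-\mathbf a)\big\|_2=\|\mathbf b-\mathbf x+a_0\mathbf d\|_2\le(2+\sqrt N)\beta,$$

where step (a) holds because some key has mass at most $N^{-2}$. For large $N$ this gives $\beta\ge2N^{-3}$. So $\|(\boldsymbol\lambda-\mathbf x)^+\|_1\ge\beta-N\delta\ge N^{-3}$.

**Regime II.** Let $J=N/2$, so that $P=4J$. Let $\boldsymbol\Sigma\in\{\pm1\}^{J\times P}$ record which arm each key takes from each pair. Its entries are independent uniform signs.

We first check the slack, by Wendel's argument [20]. Condition on the columns of $\boldsymbol\Sigma$ up to sign. Their orthogonal hyperplanes cut $\mathbb R^J$ into at most $2\sum_{i<J}\binom{P-1}i$ open cells. So at most this many of the $2^P$ sign choices put all columns in an open halfspace through the origin. This is a fraction $o(1)$. Otherwise the convex hull of the columns contains the origin, which means that $\frac12\mathbf 1\in\operatorname{conv}(\mathcal S)$.

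Next we use a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [21], as stated in [22, Theorem 1.1]. There are absolute constants $c_0,c_1,c_2>0$ such that the following holds for $K\le c_0J$. With probability at least $1-2e^{-c_1\sqrt{JK}}$, the rows of a $J\times K$ random sign matrix and their negatives have a convex hull that contains

$$c_2\big\{\mathbf v:\ \|\mathbf v\|_\infty\le1,\ \|\mathbf v\|_2\le\sqrt{\ln(eJ/K)}\big\}.$$

This set contains the cube $[-\kappa,\kappa]^K$, where $\kappa\triangleq c_2\min\{1,\sqrt{\ln(J/K)/K}\}$.

Since $K_\delta\le N$, we have $K\le4cJ$ for large $N$. For small $c$ it follows that $\ln\binom PK\le K\ln(4eJ/K)\le\frac{c_1}2\sqrt{JK}$. A union bound over sets of $K$ columns shows that, with probability $1-o(1)$,

$$\|\boldsymbol\Sigma\mathbf v\|_\infty\ge\kappa\|\mathbf v\|_1\quad\text{whenever }\mathbf v\text{ has at most }K\text{ nonzero entries}.\tag{3}$$

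Put $\delta'=\max\{\delta,N^{-1/2}\}$ and $u=N\delta'^2$. For large $N$ we have $\delta'\le c$ and $K\le4cK_{\delta'}=4cN\ln(1+u)/u$. For $c\le1/8$ this gives $J/K\ge u/\ln(1+u)\ge\sqrt{1+u}$. Hence $\ln(J/K)/K\ge\delta'^2/(8c)$, and so $\kappa\ge30\delta'$ when $c$ is small.

Now let $\beta\triangleq\max_n(\frac12-x_n)$, and suppose that $\beta<2\delta'$. Summing the coordinates gives $N(\frac12-\beta)\le\mathbf 1\cdot\mathbf x\le N/2-a_0N/4$, so $a_0\le4\beta$. The keys serve the two arms of pair $i$ at rates $\frac12(1-a_0\pm(\boldsymbol\Sigma\mathbf a)_i)$, and the decoys add at most $a_0$. Hence

$$\|\boldsymbol\Sigma\mathbf a\|_\infty\le2\beta+a_0<12\delta'.$$

On the other hand, the keys of mass at most $N^{-2}$ have total mass at most $2/N$. Applying (3) to the remaining keys gives

$$\|\boldsymbol\Sigma\mathbf a\|_\infty\ge30\delta'(1-8\delta'-2/N)-2/N>12\delta',$$

a contradiction. So $\beta\ge2\delta'$, and some arm has $\lambda_n-x_n\ge\delta'\ge N^{-3}$.

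## Appendix B: Proof of Proposition 1

Assume $W\ge1$, and define the algorithm arbitrarily on draws that are not valid instances. We will use Lemma 2 with $q=N^3MW$ and a message consisting of $s$ bits and $\boldsymbol\lambda$.

In both regimes $\boldsymbol\lambda$ takes at most $(N+1)^K$ values, and $P\le2N$. Also $U\ge L/\sqrt N$. In Regime I this follows from $\binom N{N/2}\ge2^N/\sqrt{2N}$ and $L\le2^{N-1}$, and in Regime II we have $U=L$. Hence

$$Z^{1/K}\,\frac{2qP}U\le4(N+1)N^{4.5}\,\frac W\Gamma=o(1).\tag{4}$$

So any such procedure finds $K$ keys with probability $o(1)$. Since $\boldsymbol\mu=\mathbf 1$, a pull can be simulated by one test. A round can therefore be simulated with $2M$ probes, and every pulled key is found.

**Part 1.** Fix $t$ with $W\le t\le T$. Let the $s$ bits be the memory at the start of round $t-W$, and simulate the next $W$ rounds. With probability $1-o(1)$, the draw is good and fewer than $K$ keys are pulled.

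On this event, apply Lemma 1 to the empirical distribution of the $W$ pulls, counting infeasible pulls as $\mathbf 0$. By (2), $\|\mathbf D(t)\|_1\ge W/N^3$. Averaging over $t$ and over the draw shows that some good draw has $\mathrm{Debt}(T)\ge(\frac12-o(1))W/N^3$.

**Part 2.** Given the list, let $\pi_j$ be the probability that key $j$ is pulled in the first $W$ rounds. Simulate these rounds $\lceil N^2\ln(4N)\rceil$ times independently, from the same initial bits. This takes at most $q$ probes. With probability at least $1-P/(4N)\ge1/2$, it finds every key with $\pi_j>N^{-2}$.

By (4), the lists with $K$ or more such keys therefore have probability $o(1)$. Choose a good list with fewer. For $1\le t\le W$, apply Lemma 1 to the law of the pull in a uniformly random one of the first $t$ rounds. This gives

$$\sum_n\Big(\sum_{\tau<t}\big(\lambda_n-\mathbb E[S_n(\tau)X_n(\tau)]\big)\Big)^+\ge\frac t{N^3}>0.$$

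**Part 3.** Fix any good draw and take $s=0$. The picks in a window of $W$ rounds include a key with probability at most $PMW/L=o(1)$. If they do not, the only keys pulled are those retained at the start of the window, and there are fewer than $K$. We conclude as in part 1.

## Appendix C: Proof of Lemma 3

Rounding $\theta$ up does not decrease $\mathbf w\cdot\mathbf x$, so $\mathbf w\cdot\mathbf x^i\ge V$. On success, $\bar{\mathbf x}^{k(\xi)}$ therefore witnesses that $\mathcal F$ supports $(\mathbf z-\xi\mathbf 1,V)$.

Suppose that $\mathcal F$ supports $(\mathbf z,V)$. Let $\tilde{\mathbf x}$ be the maximizer in iteration $i$ before rounding. Then

$$\mathbf p\cdot\mathbf x^i\overset{(a)}\ge\frac{\mathbf y\cdot\tilde{\mathbf x}-1}Y\overset{(b)}\ge\frac{\mathbf y\cdot\mathbf z-1}Y\ge\mathbf p\cdot\mathbf z-\frac{N+1}Y\ge\mathbf p\cdot\mathbf z-\frac\xi4,$$

where step (a) holds because rounding moves each coordinate by at most $1/Y$, and (b) compares $\tilde{\mathbf x}$ with the supporting point.

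Let $\Psi_i\triangleq\sum_n\exp\big(\frac\xi2\sum_{j\le i}(z_n-x_n^j)\big)$. Since $|z_n-x_n^i|\le1$, Hoeffding's lemma gives $\ln(\Psi_i/\Psi_{i-1})\le\xi^2/8+\xi^2/8$. With $k=k(\xi)$, every arm thus satisfies

$$\frac{k\xi}2\,(z_n-\bar x_n^k)\le\ln N+\frac{k\xi^2}4\le\frac{k\xi^2}2,$$

so the call succeeds.

It remains to implement the maximization. Apart from nonnegativity it has two constraints, so some maximizer mixes at most two subsets. The score $\mathbf y\cdot\mathbf S$ lies in $\{0,\dots,Y\}$. Each of the two subsets may be replaced by one that maximizes $\mathbf w\cdot\mathbf S$ among those with the same score. For each pair of scores, one scan finds these two subsets, and we keep the best feasible mixture so far. The working memory holds $O(1)$ subsets, positions and counters, together with the integer vector $Y\sum_{j<i}\mathbf x^j$.

## Appendix D: Proof of Proposition 2

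**Memory.** The shortlist never has more than $\min\{N+3,2k\}$ names, and $3r=O(N)$. At most two calls of Mix are active at once. Their inputs can be recomputed from stored integers. All data other than the shortlist take $O(N\log(Nm))$ bits, because $m\ge\delta^{-2}$.

**Estimates.** Let $\mathcal G$ be the event that $|\bar\mu_n-\mu_n|\le\sqrt{\Lambda/h_n}$ for every arm and every value that $h_n$ takes. By Hoeffding's inequality, $\Pr(\mathcal G^c)\le2NTe^{-2\Lambda}\le\delta/(8NT)$. So $\mathcal G^c$ adds at most 1 to the regret and to the debt. On $\mathcal G$,

$$\mu_n\le w_n\le\mu_n+2\sqrt{\Lambda/h_n}\le\mu_n+\delta/4.\tag{5}$$

Hence $w_nz_n=\lambda_n+\delta$ and $z_n\ge\delta$. An optimizer of (1) shows that $\mathcal S$ supports $(\mathbf z,R^*)$.

By Lemma 3, the call in step 1 succeeds at every level up to $R^*$, and it fails at $N+1$. So bisection returns a level $V>R^*-1/m$ for which $\mathcal S$ supports $(\mathbf z-\xi\mathbf 1,V)$. The outer call in step 2 therefore succeeds, and $\bar{\mathbf x}^k\ge\mathbf z-2\xi\mathbf 1$.

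**Shortlist.** We show by induction that after iteration $i$ of step 2, $\mathcal S(\mathcal B)$ supports $(\bar{\mathbf x}^i-i\xi'\mathbf 1,V)$.

Combine the previous supporting point and $\mathbf x^i$ with weights $1-1/i$ and $1/i$. This shows that the enlarged shortlist supports $((\bar{\mathbf x}^i-(i-1)\xi'\mathbf 1)^+,V)$. Maximizing $\mathbf w\cdot\mathbf x$ above this target is a linear program with $N+1$ constraints apart from nonnegativity. It has an optimal solution on at most $N+1$ subsets, so some $\mathcal B'$ passes the test. By Lemma 3, any $\mathcal B'$ that passes satisfies the claim.

At the end, $\mathcal S(\mathcal B)$ supports $(\mathbf z-3\xi\mathbf 1,V)$. Thus the call in step 3 succeeds.

**Periods.** A *period* consists of the $\Pi\triangleq k\ell$ rounds in which the iterates of one call in step 3 are played. By Lemma 3 we may take $\Pi\le\Phi(1+L2^{-r}/M)$. The average pull $\bar{\mathbf S}$ over a period satisfies

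$$\mathbf w\cdot\bar{\mathbf S}\ge R^*-1/m,\qquad\mu_n\bar S_n\ge\mu_n(z_n-\delta/4)\ge\lambda_n+\delta/2.\tag{6}$$

Call a round *irregular* if it lies in no complete period. There are at most $1+N\log_2m$ epochs. So the irregular rounds form at most $\Phi$ intervals, and their number is at most $I\triangleq\Phi L/M$.

**Regret.** Irregular rounds cost at most $NI$ in total. By (5) and (6), the other rounds cost at most

$$\frac Tm+\sum_t\sum_n2S_n(t)\sqrt{\frac\Lambda{h_n}}\overset{(a)}\le\frac Tm+4\sqrt{2\Lambda NS_{\max}T}+2S_{\max}T\sqrt{\frac{2\Lambda}m}.$$

Step (a) uses $h_n\ge\frac12\min\{H_n,m\}$, the fact that every such pull increases $H_n$, and the Cauchy–Schwarz inequality.

**Debt.** Let $g_n(\tau)\triangleq\lambda_n+\delta/4-\mu_nS_n(\tau)\le1$. By (2), $D_n(t)\le D'_n(t)+D''_n(t)$, where

$$D'_n(t)\triangleq\max_{u\le t}\sum_{\tau=u}^{t-1}g_n(\tau),\qquad D''_n(t)\triangleq\max_{u\le t}\sum_{\tau=u}^{t-1}\Big(S_n(\tau)(\mu_n-X_n(\tau))-\frac\delta4\Big).$$

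Applying Hoeffding's lemma round by round and summing over $u$ gives $\mathbb E e^{\delta D''_n(t)}\le\sum_{j\ge0}e^{-j\delta^2/8}$. Hence $\mathbb ED''_n(t)\le\delta^{-1}\ln(1+8/\delta^2)$.

Now work on $\mathcal G$. Take a window of $v$ rounds, and let $j$ of them lie outside the periods that it fully contains. By (6), the sum of $g_n$ over the window is at most $j-\frac\delta4(v-j)$. We always have $j\le I+2\Pi$, and $j\le2\Pi$ if the window has no irregular round. In particular, the sum is nonpositive once

$$v\ge t_1\triangleq(1+4/\delta)(I+2\Pi).$$

It follows that $D'_n(t)\le I+2\Pi$ for all $t$. Moreover, $D'_n(t)\le2\Pi$ unless one of the preceding $t_1$ rounds is irregular, which happens for at most $\Phi L/M$ values of $t$. Averaging over $t$ proves the debt bound.

Finally, let $t\ge t_1$. The sum $\sum_{\tau<t}(\lambda_n-\mu_nS_n(\tau))$ is at most $-\delta t/4$ on $\mathcal G$ and at most $t$ otherwise. Its expectation is nonpositive, so $t_0\le\lceil t_1\rceil$.

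## Appendix E: Proof of Proposition 3

The lower bounds follow from part 1 of Proposition 1.

For the upper bounds, run SFL with $m=m_0$. Then $\Phi=N^{O(1)}$, and the memory outside the shortlist is $O(N\log N)$. Take the largest $r\le N$ that fits in $s$ bits. If $r=N$, the debt is polynomial. Otherwise $r\ge s/N-O(\log N)$, which settles Regime I. For large $C$ we also have $r\ge s/(2\min\{N,2k\})-1$. This settles Regime II when $\delta\le N^{-1/2}$ or $\delta\ge N^{-0.49}$, since then $\min\{N,2k\}=O(K_\delta)$.

For the remaining $\delta$ we use a theorem of Reis and Rothvoss [23, Corollary 5]. For $j\le N$, every point in the convex hull of a set in $[-1,1]^N$ is within $\ell_\infty$ distance $O(\sqrt{\ln(2N/j)/j})$ of an average of $j$ points of the set. Since $N/K_\delta\le1+N\delta^2$, this distance is at most $\xi$ when $j$ is a large constant multiple of $K_\delta$. If that $j$ exceeds $N$, the previous paragraph already applies.

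Otherwise, apply the theorem to the iterates of the outer call in step 2. It shows that some $2j$ blocks support $(\mathbf z-3\xi\mathbf 1,V)$. Replace step 2 by an enumeration of all lists of $2j$ blocks, stopping at one on which the deterministic call in step 3 succeeds. This uses $O(K_\delta r+N\log N)$ bits. The debt analysis of Appendix D applies with $I=2^{O(N^2)}$, and $I^2/T\le1$ for $T\ge2^{N^3}$.

## Appendix F: Proof of Proposition 4

Here $K=N$. If $\Gamma\le1$, the claim follows from the upper bound of Proposition 3. Assume $\Gamma>1$.

**Lower bound.** Good draws of Regime I satisfy both restrictions. Put $W=\lfloor\sqrt\Gamma/N^4\rfloor$, which we may assume is positive, and repeat part 1 of Appendix B with $q=2MW$. Append to the message the vector $\mathbf D(t-W)$ if its $\ell_1$ norm is at most $W$, and the zero vector otherwise. In the first case, the simulation can compute all later debts.

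Debts are multiples of $N^{-4}$, so $Z^{1/N}\le2^{s/N}(N+1)(N^4W+1)$. Thus

$$Z^{1/N}\,\frac{2qP}U=O\big(N^{6.5}W^2/\Gamma\big)=o(1).$$

With probability $1-o(1)$, the draw is good and either $\|\mathbf D(t-W)\|_1>W$ or $\|\mathbf D(t)\|_1\ge W/N^3$. Averaging gives a good draw with $\mathrm{Debt}(T)\ge W/N^4$.

**Upper bound.** We modify SFL with $m=m_0$, which has a single epoch. The empty set and all singletons are feasible. The modified algorithm pulls the empty set when idle, and it collects its initial samples from singletons.

It never pulls an arm whose debt is below 1. The positive part in the debt recursion is then never active. So the algorithm can read the total reward of arm $n$ as

$$G_n(t)=\lambda_nt-D_n(t).$$

Let $\rho=\lfloor\frac12\log_2\Gamma\rfloor$, and regard $G_n(t)\bmod2^\rho$ as a register of $\rho$ bits.

Use names of $r=\rho+\rho'$ bits, where $\rho'=\lfloor s/N-C''\log N\rfloor$ and $C''$ is a constant large enough to cover the working memory. For $N$ of the names, keep $\rho$ bits in a register and $\rho'$ bits in memory. Keep the at most three other names, and any name being written, entirely in memory. This fits in $s$ bits.

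*Writing.* Before step 3, the algorithm writes to register $n$ by pulling $\{n\}$, whenever $D_n\ge1$, until the register has the desired value. This needs fewer than $2^\rho$ rewards and leaves the other registers unchanged. Since $\lambda_n\ge\delta$, each pull waits at most $1/\delta$ rounds. Each reward takes at most $m_0$ pulls, except with probability $(1-\delta)^{m_0}\le e^{-8\Lambda}$. There are $O(k)$ writes. Barring such a failure, step 3 begins on $\mathcal G$ within $I\le N^{O(1)}L$ rounds.

*Serving.* A *slot* has $m_0$ rounds, and a *frame* has $2^\rho$ slots, that is, $F\triangleq2^\rho m_0$ rounds. Make $\ell$ a multiple of $YF$, so that the planned subset changes only between frames. The period length is then

$$\Pi\le N^{O(1)}\big(2^\rho+L2^{-r}/M\big)\le N^{O(1)}\sqrt\Gamma.$$

An arm is *active* in a frame if it belongs to the planned subset and its debt is at least $F$ when the frame begins. In every slot, pull each active arm until it has earned exactly

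$$\nu_n\triangleq\lceil(w_n-\delta/2)m_0\rceil$$

rewards, and omit it for the rest of the slot. By (5) and Hoeffding's inequality, a given quota is missed with probability at most $e^{-m_0\delta^2/8}\le e^{-8\Lambda}$. All failures, including $\mathcal G^c$, have total probability $O(1/(NT))$, and so they add $O(1)$ to the debt. Assume that none occurs.

Every frame then adds $0$ or $2^\rho\nu_n$ to $G_n$, so it preserves the register. Within a frame, the amount added so far is determined by the active set, the slot number and the reward counts of the current slot. These take $O(N\log N)$ bits. The shortlist can therefore be read in every round.

If a period starts with $D_n\ge2\Pi$, then $D_n\ge\Pi\ge F$ throughout it. Arm $n$ is then active whenever it is planned, and its reward rate over the period is at least

$$(w_n-\delta/2)(z_n-\delta/4)\ge\lambda_n+\delta/4.$$

So its debt falls by at least $\delta\Pi/4$ in that period. Consequently $D_n\le I+4\Pi$ always, and $D_n\le4\Pi$ after $O(I/\delta+\Pi)$ rounds. Since $T\ge L^2$, we obtain $\mathrm{Debt}(T)\le N^{O(1)}\sqrt\Gamma$.
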